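\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{LinearAPT Revisited: A Short Proof of the Loss Bound\\
for the Fixed-Budget Thresholding Linear Bandit Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the loss bound of Wu, Tsai and Lin
for LinearAPT, an algorithm for the fixed-budget Thresholding Linear Bandit
(TLB) problem. A misclassification forces one sum of squares to be large, one
Gaussian integral bounds its exponential moment, and Markov's inequality
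finishes the proof. With $K$ arms in dimension $d$ and any budget
$T\ge 2K-2$, we obtain the original bound with its original constants, and in
fact its $d$-th power. The original statement has no budget condition, but
this one is necessary: we give a counterexample for every pair $(K,T)$ with
$T<2K-2$.
\end{abstract}

\section{Introduction}

In the Thresholding Bandit Problem (TBP), a learner samples $K$ arms for $T$
rounds and then reports which of their means reach a given threshold. In the
linear version, the means are determined by an unknown vector
$\theta\in\R^d$. \citet{wu} proposed LinearAPT for this setting. Their
Theorem~1 states that if the rewards are $1$-sub-Gaussian, the arm vectors
have norm at most $L$, and the complexity $H$ satisfies
$\|\theta\|<\sqrt{T/(16H)}$, then the probability of a mistake is at most
\begin{equation}\label{eq:delta}
\delta=\exp\left\{\log(1+TL^2)-\frac1d
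\left(\sqrt{\frac{T}{16H}}-\|\theta\|\right)^2\right\}.
\end{equation}

Their argument starts from a quoted confidence bound that holds in all rounds
simultaneously. It turns that bound into an interval for each arm, shows that
every arm is pulled often, and feeds the pull counts back into the intervals.
We instead compare the estimates at two times, and only for two arms.

This paper makes two contributions:
\begin{itemize}
\item We prove the bound \eqref{eq:delta} for every $T\ge2K-2$, directly from
the definition of sub-Gaussian noise. The proof needs no confidence sequence,
no inequality for inverse matrices, and no lower bound on the pulls of every
arm. It gives a sharper estimate, valid for all $T\ge K$
(Theorem~\ref{thm:main}).
\item We show that the original statement is false for every pair $(K,T)$ with
$T<2K-2$ (Proposition~\ref{prop:sharp}). Our proof therefore covers exactly
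the pairs for which the statement is true.
\end{itemize}

\section{Related Works}

Table~\ref{tab:bounds} lists the closest results. We know of no proof of the
LinearAPT bound other than that of \citet{wu}.

\subsection{Unstructured Thresholding Bandit Problems}
\citet{locatelli} introduced the APT sampling rule and analyzed it for
$T\ge2K$. We borrow their idea of a \emph{helpful arm}: some arm receives at
least its share of the budget, and its index is minimal whenever it is
selected. \citet{ouhamma} obtained the exponent $T/(8H)$, at precision zero,
for a variant of APT that answers with the estimates from the round in which
the smallest index was largest. In their setting an index changes only when its
own arm is pulled, which is not the case for LinearAPT.

\subsection{Structured Thresholding Bandit Problems}
\citet{lejeune} combined the APT rule with regularized least squares on a
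graph, and \citet{wu} adapted that analysis to linear rewards. The
fixed-confidence linear problem is studied by \citet{rivera}, among others.

\subsection{The Method of Mixtures}
Integrating an exponential supermartingale over its parameter is classical
\citep{robbins,pena}, and \citet{abbasi} used it for linear bandits. Our
Gaussian integral is this method, in the form that mixes likelihood ratios
\citep{flynn,kirschner}. What we add is the choice of model. We let the
regression vector change once, when the helpful arm is selected, and show that
a mistake makes this model fit the noise too well.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|l}
Setting & Stated upper bound on the log-probability of a mistake\\ \hline
Unstructured \citep{locatelli} & $-\frac{T}{64H}+2\log((\log T+1)K)$\\
Unstructured \citep{ouhamma} & $-\frac{T}{8H}+\log(2K\sqrt{eT})$\\
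Linear \citep{wu} &
$-\frac1d\big(\sqrt{T/(16H)}-\|\theta\|\big)^2+\log(1+TL^2)$\\
Linear (Theorem~\ref{thm:main}) &
$-\frac{T-K+1}{8H}+\frac12\|\theta\|^2+d\log(1+TL^2/d)$
\end{tabular}
\caption{Bounds for algorithms that sample by the APT rule, with
$1$-sub-Gaussian rewards.}
\label{tab:bounds}
\end{table}

\section{Problem Definition}

We keep the notation of \citet{wu}, collected in Table~\ref{tab:notation}.

\begin{table}[ht]
\centering
\begin{tabular}{rl}
\toprule
$K,\ d,\ T$ & Number of arms, dimension and budget (positive integers)\\
$\tau,\ \epsilon$ & Threshold $\tau\in\R$ and precision $\epsilon\ge0$\\
$\phi(t),\ r_t$ & Arm chosen and reward received in round $t$\\
$T_j(t)$ & Number of rounds $s\le t$ with $\phi(s)=j$\\
$\hat\theta_t$ & Ridge estimate of $\theta$ after round $t$\\
$\mu_j,\ \hat\mu_j(t)$ & $\ip{\theta}{x_j}$ and $\ip{\hat\theta_t}{x_j}$\\
$\Delta_j,\ \hat\Delta_j(t)$ & $|\mu_j-\tau|+\epsilon$ and
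$|\hat\mu_j(t)-\tau|+\epsilon$\\
$H$ & $\sum_{j=1}^K\Delta_j^{-2}$\\
\bottomrule
\end{tabular}
\caption{Notation.}
\label{tab:notation}
\end{table}

\subsection{Linear Bandit}
The arms are vectors $x_1,\dots,x_K\in\R^d$ with $\|x_j\|\le L$. A pull of arm
$j$ returns a fresh sample from a $1$-sub-Gaussian distribution with mean
$\mu_j$. Let $\F_t$ be generated by $r_1,\dots,r_t$ and
$\phi(1),\dots,\phi(t+1)$. The noise $\eta_t=r_t-\mu_{\phi(t)}$ then satisfies
\begin{equation}\label{eq:subg}
\E\big[e^{c\eta_t-c^2/2}\mid\F_{t-1}\big]\le1
\end{equation}
for every real $c$, and hence for every $\F_{t-1}$-measurable $c$ that takes
finitely many values.

\subsection{Thresholding Bandit}
Arm $i$ is \emph{misclassified} if
\[
\mu_i\ge\tau+\epsilon\ \text{ and }\ \hat\mu_i(T)<\tau,
\qquad\text{or}\qquad
\mu_i<\tau-\epsilon\ \text{ and }\ \hat\mu_i(T)\ge\tau.
\]
The loss $\Loss(T)$ is $1$ if some arm is misclassified and $0$ otherwise. We
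assume $H<\infty$, as the hypothesis $\|\theta\|<\sqrt{T/(16H)}$ already
requires.

\section{Algorithm}

\subsection{LinearAPT}
The algorithm is that of \citet{wu}, unchanged. It begins by pulling the arms
$1,\dots,K$ in order. For $t\ge K$ it chooses, with ties broken arbitrarily,
\begin{equation}\label{eq:rule}
\phi(t+1)\in\operatorname*{arg\,min}_{j}\ \sqrt{T_j(t)}\,\hat\Delta_j(t).
\end{equation}
This rule also defines $\phi(T+1)$ and the counts $T_j(T+1)$, although no
reward is drawn in round $T+1$. The estimate $\hat\theta_t$ is the minimizer
over $z\in\R^d$ of
\[
J_t(z)=\|z\|^2+\sum_{s=1}^t\big(r_s-\ip{z}{x_{\phi(s)}}\big)^2 .
\]
Expanding this quadratic about its minimizer gives
\begin{equation}\label{eq:pyth}
J_t(z)-J_t(\hat\theta_t)
=\|z-\hat\theta_t\|^2+\sum_{j=1}^K T_j(t)\,\ip{z-\hat\theta_t}{x_j}^2 .
\end{equation}

\subsection{Theoretical Bound}
Let $\sigma\le T$ be a stopping time of $(\F_t)$. For each arm we record the
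final error of its estimate and the movement of that estimate after $\sigma$:
\begin{equation}\label{eq:Q}
u_j=\sqrt{T_j(\sigma)}\,|\hat\mu_j(T)-\mu_j|,\qquad
v_j=\sqrt{T_j(\sigma)}\,|\hat\mu_j(T)-\hat\mu_j(\sigma)|,\qquad
Q=\sum_{j=1}^K(u_j^2+v_j^2).
\end{equation}
We need one lemma, which holds for any sampling rule.

\begin{lemma}\label{lem:moment}
For every stopping time $\sigma\le T$,
\[
\E\big[e^{Q/2}\big]\le e^{\|\theta\|^2/2}\,(1+TL^2/d)^d .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lemma}.
\end{proof}

Part (b) of the next theorem contains the bound of \citet{wu}.

\begin{theorem}\label{thm:main}
Run LinearAPT with $1$-sub-Gaussian rewards and $\|x_j\|\le L$ for all $j$.
\begin{enumerate}
\item[(a)] If $T\ge K$, then
\[
\E[\Loss(T)]\le\left(1+\frac{TL^2}{d}\right)^{d}
\exp\left\{\frac{\|\theta\|^2}{2}-\frac{T-K+1}{8H}\right\}.
\]
\item[(b)] If $T\ge2K-2$ and $\|\theta\|<\sqrt{T/(16H)}$, then
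$\E[\Loss(T)]\le\min\{\delta,\delta^d\}$, with $\delta$ as in
\eqref{eq:delta}.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:theorem}.
\end{proof}

The budget condition in (b) cannot be lowered, even by one round.

\begin{proposition}\label{prop:sharp}
For all integers $K,T$ with $1\le T<2K-2$, there is an instance with $d=1$,
unit-variance Gaussian rewards and $\|\theta\|<\sqrt{T/(16H)}$ on which
LinearAPT has $\E[\Loss(T)]>\delta$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:sharp}. Theorem~\ref{thm:main} does not depend on this
result.
\end{proof}

\subsection{Analysis}

\paragraph{What is simpler.}
The original proof quotes a time-uniform confidence bound from \citet{soare},
which goes back to \citet{abbasi}. Behind that bound are a Gaussian integral, a
determinant estimate, a maximal inequality for supermartingales, and a split of
the estimation error into bias and noise. The proof also quotes a comparison of
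inverse matrices from \citet{reda}, applies the Sherman--Morrison formula, and
bounds every pull count from below.

Of these ingredients we keep the Gaussian integral and the determinant
estimate. Both are carried out in Appendix~\ref{app:lemma}, at the fixed time
$T$. The only additional device is to perform them in dimension $2d$ instead of
$d$. Once the helpful arm is chosen, the analysis of the sampling rule is the
single chain of inequalities \eqref{eq:chain}.

\paragraph{Why inlining the quoted lemmas would not suffice.}
The original argument has two gaps that affect its constants. First, its Step~3
evaluates the index of the helpful arm after that arm's last pull, whereas the
algorithm compares indices before the pull, and does not compare them at all in
the first $K$ rounds. Second, its Lemma~1 fails for $d=1$. With $\theta=0$,
$x_1=L=2$ and standard Gaussian noise, that lemma asserts at $t=1$ that
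$\mathbb P\big(\tfrac45\eta_1^2>\log(5/p)\big)\le p$, but the left side is
$p^{5/8+o(1)}$ as $p\to0$. Our argument accounts for the initial rounds and
treats all dimensions alike.

\paragraph{Small budgets.}
The counterexamples need large gaps. Suppose that
$\max_j\Delta_j^2\le8d\log(1+TL^2)$ and $T<2K-2$. Then
$T/(16H)\le\max_j\Delta_j^2/8\le d\log(1+TL^2)$, so $\delta\ge1$. For such
gaps, the original statement therefore holds with no condition on the budget.

\section{Conclusion}

The loss bound for LinearAPT follows from the exponential moment of one sum of
squares. As a statement about all instances with $K$ arms and budget $T$, it
holds if and only if $T\ge2K-2$. We have not determined the smallest admissible
budget when a dimension $d\ge2$ is fixed as well. Some condition beyond
$T\ge K$ is needed in every dimension (Appendix~\ref{app:sharp}), and
Theorem~\ref{thm:main}(a) applies throughout the range $K\le T<2K-2$.

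\begin{thebibliography}{99}

\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari.
Improved algorithms for linear stochastic bandits.
In \emph{Advances in Neural Information Processing Systems} 24, 2011.

\bibitem[de~la Pe\~na et~al.(2009)]{pena}
V.~H. de~la Pe\~na, T.~L. Lai, and Q.-M. Shao.
\emph{Self-Normalized Processes: Limit Theory and Statistical Applications}.
Springer, 2009.

\bibitem[Flynn et~al.(2023)]{flynn}
H.~Flynn, D.~Reeb, M.~Kandemir, and J.~Peters.
Improved algorithms for stochastic linear bandits using tail bounds for
martingale mixtures.
In \emph{Advances in Neural Information Processing Systems} 36, 2023.

\bibitem[Kirschner et~al.(2025)]{kirschner}
J.~Kirschner, A.~Krause, M.~Meziu, and M.~Mutn\'y.
Confidence estimation via sequential likelihood mixing.
arXiv:2502.14689, 2025.

\bibitem[LeJeune et~al.(2020)]{lejeune}
D.~LeJeune, G.~Dasarathy, and R.~Baraniuk.
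Thresholding graph bandits with GrAPL.
In \emph{AISTATS}, PMLR 108, pp.~2476--2485, 2020.

\bibitem[Locatelli et~al.(2016)]{locatelli}
A.~Locatelli, M.~Gutzeit, and A.~Carpentier.
An optimal algorithm for the thresholding bandit problem.
In \emph{ICML}, PMLR 48, pp.~1690--1698, 2016.

\bibitem[Ochoa Rivera and Tewari(2024)]{rivera}
E.~Ochoa Rivera and A.~Tewari.
Optimal thresholding linear bandit.
arXiv:2402.09467, 2024.

\bibitem[Ouhamma et~al.(2021)]{ouhamma}
R.~Ouhamma, R.~Degenne, P.~Gaillard, and V.~Perchet.
Online sign identification: Minimization of the number of errors in
thresholding bandits.
In \emph{Advances in Neural Information Processing Systems} 34, 2021.

\bibitem[R\'eda et~al.(2021)]{reda}
C.~R\'eda, E.~Kaufmann, and A.~Delahaye-Duriez.
Top-$m$ identification for linear bandits.
In \emph{AISTATS}, PMLR 130, pp.~1108--1116, 2021.

\bibitem[Robbins and Siegmund(1970)]{robbins}
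H.~Robbins and D.~Siegmund.
Boundary crossing probabilities for the Wiener process and sample sums.
\emph{Annals of Mathematical Statistics}, 41:1410--1429, 1970.

\bibitem[Soare et~al.(2014)]{soare}
M.~Soare, A.~Lazaric, and R.~Munos.
Best-arm identification in linear bandits.
In \emph{Advances in Neural Information Processing Systems} 27, 2014.

\bibitem[Wu et~al.(2024)]{wu}
Y.-A. Wu, Y.-D. Tsai, and S.-D. Lin.
LinearAPT: An adaptive algorithm for the fixed-budget thresholding linear
bandit problem.
arXiv:2403.06230, 2024.

\end{thebibliography}

\clearpage
\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:theorem}

\begin{proof}
Let $T\ge K$ and put $n=T-K+1$. Step~1 is the counting argument of
\citet{locatelli}, arranged to produce a stopping time.

\medskip\noindent\textbf{Step 1: Stopping at a helpful arm}\quad
Since $\sum_j\big(T_j(T+1)-1\big)=n=\sum_j n/(H\Delta_j^2)$, some arm $j$ has
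$T_j(T+1)-1\ge n/(H\Delta_j^2)>0$. This arm is selected at least twice, so its
last selection up to round $T+1$ is in a round $t+1>K$, and
$T_j(t)=T_j(T+1)-1$. Hence the stopping time
\[
\sigma=\min\big\{t\ge K:\ T_{\phi(t+1)}(t)\,\Delta_{\phi(t+1)}^2\ge n/H\big\}
\]
is at most $T$. Put $k=\phi(\sigma+1)$, and define $u_j$, $v_j$ and $Q$ by
\eqref{eq:Q}.

\medskip\noindent\textbf{Step 2: A mistake forces $Q\ge n/(4H)$}\quad
Suppose that arm $i$ is misclassified. Then $\tau$ lies between $\hat\mu_i(T)$
and $\mu_i$, and $|\mu_i-\tau|\ge\epsilon$, so
\begin{equation}\label{eq:mistake}
|\hat\mu_i(T)-\mu_i|=|\hat\mu_i(T)-\tau|+|\mu_i-\tau|
\ge\max\big\{\hat\Delta_i(T),\ \Delta_i/2\big\}.
\end{equation}
If $i=k$, this gives
$\sqrt{n/H}\le\sqrt{T_k(\sigma)}\,\Delta_k\le2u_k\le2\sqrt Q$. If $i\ne k$,
then
\begin{equation}\label{eq:chain}
\begin{aligned}
\sqrt{n/H}\le\sqrt{T_k(\sigma)}\,\Delta_k
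&\le u_k+v_k+\sqrt{T_k(\sigma)}\,\hat\Delta_k(\sigma)
&&\text{by the triangle inequality}\\
&\le u_k+v_k+\sqrt{T_i(\sigma)}\,\hat\Delta_i(\sigma)
&&\text{by the rule \eqref{eq:rule}}\\
&\le u_k+v_k+v_i+\sqrt{T_i(\sigma)}\,\hat\Delta_i(T)
&&\text{by the triangle inequality}\\
&\le u_k+v_k+v_i+u_i
&&\text{by \eqref{eq:mistake}}\\
&\le2\sqrt Q
&&\text{by Cauchy--Schwarz.}
\end{aligned}
\end{equation}

\medskip\noindent\textbf{Step 3: Conclusion}\quad
By Step~2 and Markov's inequality,
$\E[\Loss(T)]\le e^{-n/(8H)}\,\E[e^{Q/2}]$. Lemma~\ref{lem:moment} now gives
(a).

For (b), a positive integer $T\ge2K-2$ satisfies $T\ge K$ and $n\ge T/2$. Put
$a=\sqrt{T/(16H)}$. Since $\|\theta\|<a$,
\[
\frac{n}{8H}-\frac{\|\theta\|^2}{2}\ge a^2-\|\theta\|^2\ge(a-\|\theta\|)^2 .
\]
So (a) gives $\E[\Loss(T)]\le(1+TL^2)^d\,e^{-(a-\|\theta\|)^2}=\delta^d$. A
probability is at most its $d$-th root, so $\E[\Loss(T)]\le\delta$ as well.
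\end{proof}

\section{Proof of Lemma~\ref{lem:moment}}\label{app:lemma}

\begin{proof}
Consider a ridge regression whose vector may change after round $\sigma$. Let
$y_t=(x_{\phi(t)},0)$ for $t\le\sigma$ and $y_t=(x_{\phi(t)},x_{\phi(t)})$ for
$t>\sigma$. Because $\sigma$ is a stopping time, $y_t\in\R^{2d}$ is
$\F_{t-1}$-measurable. For $w\in\R^{2d}$, put
\[
R(w)=\|w\|^2+\sum_{t=1}^T\big(r_t-\ip{w}{y_t}\big)^2,
\qquad Z=\sum_{t=1}^T\eta_t^2 .
\]

\noindent\textbf{Step 1: A large $Q$ gives a close fit}\quad
The vector $w^*=(\hat\theta_\sigma,\ \hat\theta_T-\hat\theta_\sigma)$ predicts
with $\hat\theta_\sigma$ up to round $\sigma$ and with $\hat\theta_T$
afterwards. Apply \eqref{eq:pyth} first at time $\sigma$, and then at time $T$,
where $T_j(T)\ge T_j(\sigma)$:
\begin{align*}
R(w^*)&=J_\sigma(\hat\theta_\sigma)+\|\hat\theta_T-\hat\theta_\sigma\|^2
+J_T(\hat\theta_T)-J_\sigma(\hat\theta_T)\\
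&=J_T(\hat\theta_T)-\sum_jv_j^2\ \le\ J_T(\theta)-Q .
\end{align*}
Since $J_T(\theta)=\|\theta\|^2+Z$, we obtain
\begin{equation}\label{eq:fit}
Q\le\|\theta\|^2+Z-\min R .
\end{equation}

\noindent\textbf{Step 2: A close fit is unlikely}\quad
Fix a deterministic $w$ and let $c_t=\ip{w}{y_t}-\mu_{\phi(t)}$. Then
$Z-R(w)=-\|w\|^2+\sum_t(2c_t\eta_t-c_t^2)$. Using \eqref{eq:subg} for
$t=T,\dots,1$ in turn gives
\[
\E\big[e^{(Z-R(w))/2}\big]\le e^{-\|w\|^2/2}.
\]
Integrate both sides over $w\in\R^{2d}$, using Tonelli's theorem. The quadratic
part of $R$ has matrix $W=I+\sum_ty_ty_t^\top$, so
$\int e^{-R(w)/2}\,dw=(2\pi)^d(\det W)^{-1/2}e^{-\min R/2}$. The right side
integrates to $(2\pi)^d$. Hence
\[
\E\big[(\det W)^{-1/2}\,e^{(Z-\min R)/2}\big]\le1 .
\]
As $\operatorname{tr}W\le2d+2TL^2$, the AM--GM inequality for the $2d$
eigenvalues of $W$ gives $(\det W)^{1/2}\le(1+TL^2/d)^d$. Together with
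\eqref{eq:fit}, this proves the lemma.
\end{proof}

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

\begin{proof}
We make the first $K-1$ pulls almost uninformative. Fix $K$ and $T$, let
$m\to\infty$, and consider the two instances with $d=1$, unit-variance Gaussian
rewards, and
\[
x_j=j\ \ (j<K),\qquad x_K=L=\tau=m^2,\qquad\epsilon=m-1,\qquad
\theta_\pm=1\pm1/m .
\]
Here $\mu_K=\tau\pm m$, so arm $K$ must be accepted under $\theta_+$ and
rejected under $\theta_-$. In both instances $\Delta_K=2m-1$ and
$\Delta_j\sim m^2$ for $j<K$, so $H\sim1/(4m^2)$. Thus
$|\theta_\pm|<\sqrt{T/(16H)}$ for large $m$, and
\[
\log\delta=-Tm^2/4+o(m^2).
\]

Arm $K$ is pulled at most $n=\max\{T-K+1,0\}$ times. Draw in advance $n$
rewards for arm $K$ and $T$ rewards for every other arm. The algorithm's answer
is a function of this vector and of any independent randomness used to break
ties. The vector is Gaussian with identity covariance, and its means under
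$\theta_+$ and $\theta_-$ are at distance $2D$, where
\[
D^2=nm^2+\frac{T}{m^2}\sum_{j<K}j^2 .
\]
The total variation distance between these two laws is $1-2\Phi(-D)$, where
$\Phi$ is the standard normal distribution function. The two error
probabilities therefore sum to at least $2\Phi(-D)$. On one of the instances,
\[
\log\E[\Loss(T)]\ge\log\Phi(-D)=-nm^2/2+o(m^2).
\]
If $1\le T<2K-2$, then $n/2<T/4$, and so $\E[\Loss(T)]>\delta$ for large $m$.
\end{proof}

The same instances give two further facts. For any $T\ge K$ we have
$nm^2/2\sim(T-K+1)/(8H)$, so the constant $8$ in Theorem~\ref{thm:main}(a)
cannot be replaced by a smaller one. Padding all vectors with zeros to
dimension $d$ gives $\log\delta=-Tm^2/(4d)+o(m^2)$, so the bound
\eqref{eq:delta} fails in dimension $d$ whenever $2dn<T$, for example when
$T=K>2d$.

\end{document}
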